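# Sharp Tradeoffs for Hierarchical Voting with Finite Messages

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a basic problem in distributed learning: inferring a label from $n$ independent samples aggregated along a tree, where each node has at most $k$ children and sends one of $m$ symbols. On the complete tree, the optimal error probability is $\exp(-n^{\rho+o(1)})$. How close to $1$ can $\rho$ be? Kanoria and Montanari (2011) left this open, together with the effect of node-dependent rules and of samples at internal nodes. We determine the loss with its leading constant. For every fixed $k\ge2$, as $m\to\infty$,

$$1-\rho=(1+o(1))\,\frac{k-1}{km\ln k}.$$

The constant is attained by a periodically recalibrated counter, which halves the loss in their guarantee on binary trees. No choice of rules, tree shape or sample placement improves it. Our estimate for complete trees is uniform in $k$ and $m$. We also show that the optimal breakdown point against corrupted votes at depth $t$ is $(\frac12+o(1))e^{-(1-1/k)t/m}$, when $m,t\to\infty$ and $t=o(m^{3/2})$. The converse bounds rest on two area inequalities for planar staircases.

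## 1 Introduction

Many learning systems combine evidence in stages. Sensors report to relays, workers report to intermediate servers, and teams of agents pass their votes to a supervisor (Zhang et al., 2012; Liu et al., 2026). A learner who sees all $n$ samples identifies the label with error $e^{-\Theta(n)}$. In a hierarchy, every stage compresses what it receives, and the losses compound. This leads to the following problem.

**Problem 1.1 (Hierarchical Voting).** *Fix integers $k\ge2$ and $m\ge d\ge2$, and distinct distributions $D_0,\dots,D_{d-1}$ with finite pairwise $\chi^2$-divergences. Let $T$ be a rooted tree in which every node has at most $k$ children. Every leaf, and possibly some internal nodes, holds one sample. Given a uniformly random label $Y$, the $n$ samples are i.i.d. from $D_Y$.*

*Each non-root node sends its parent one of $m$ symbols, based on its children's symbols and its own sample, if any. The root outputs a label. The rules may be randomized and may differ between nodes. What is the least error probability $\mathcal E(T,m)$?*

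The central case is the complete $k$-ary tree $T_t$ of depth $t$, with samples at its $n=k^t$ leaves. Kanoria and Montanari (2011) studied this case for two labels, writing the error as roughly $\exp(-n^\rho)$. For $m=2$ and odd $k$, they showed that recursive majority has the optimal exponent. For $m\ge3$ they obtained

$$1-C_1/m\ \le\ \rho\ \le\ 1-e^{-C_2m}.$$

Their upper bound applies only when all internal nodes use the same rule and that rule satisfies irreducibility assumptions. They asked for the optimal exponent, noting that even its behavior for large $m$ was unknown. They also asked what node-dependent rules can achieve, and what happens when internal nodes hold samples.

Their scheme is the natural one: add the incoming symbols, rescale, and round. It multiplies $\ln(1/\mathcal E)$ by $k-k/m$ per level, where an unconstrained tree would multiply it by $k$. Is $k/m$ the true price of a level?

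### 1.1 Our Contributions

We show that the price is $(k-1)/m$, up to a relative error $O(1/\sqrt{km})$.

**The Periodically Recalibrated Counter (PeRC).** We give a level-dependent rule that divides by an integer at most levels and occasionally corrects its scale (Algorithm 1). For binary trees, it reduces the price from $2/m$ to $(1+o(1))/m$.

**A Matching Converse for Arbitrary Rules.** For all $k$ and $m$, the optimal factor per level is at most $k-\frac{k-1}{m}+\frac1{m(m-1)}$ (Theorem 4.4). This bound places no restriction on the rules. The optimal exponent depends on neither the distributions nor the number $d\le m$ of labels.

**The Optimal Breakdown Point.** We determine, up to a factor $1+o(1)$, the fraction of corrupted votes that a deep hierarchy can tolerate (Theorem 4.5).

**Optimizing over All Trees.** The same leading constant governs the best tree of fan-in at most $k$, even with samples at internal nodes (Theorem 5.1).

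## 2 Background

### 2.1 Related Work

**Decentralized Detection.** The error decays exponentially on stars and on suitable trees of bounded height (Tay et al., 2008a). Subexponential decay on paths was studied by Tay et al. (2008b). The closest work is Kanoria and Montanari (2011), from which we take two ingredients. Our recalibration step is their rescaling rule with an adjusted divisor. For binary messages they tracked the product of the two error exponents, and our area potential extends that product to larger alphabets. Zhang et al. (2012) analyzed specific rules, including an alternating majority with factor $\sqrt{k(k+2)}/2$ for $m=2$ and even $k$.

**Bounded-Memory Message Passing.** Jain et al. (2019) proved that finite alphabets shift the reconstruction threshold for broadcasting on trees. There the leaves are correlated given the label, and the goal is to beat random guessing. Here they are conditionally independent, and we study the decay of the error.

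**Robust Aggregation.** Recursive medians have a breakdown point that vanishes with depth (Rousseeuw and Bassett, 1990). Paz et al. (2026) study the optimality of majority vote for robust one-bit aggregation. We optimize over all hierarchical rules with a given alphabet.

**Areas of Staircases.** The area under an integer staircase is the colength of a monomial ideal in two variables. The case $b=1$ of Lemma 4.2 is a known bound on the colength of a product of ideals (see Epstein and Validashti, 2019). The factor $1-1/m$ also appears in Hanes' (2002) refinement of Lech's inequality. The form of Lemma 4.2 resembles the discrete Brunn–Minkowski inequality of Grynkiewicz and Serra (2010), with the direction reversed. Our proofs do not rely on these results.

### 2.2 Preliminaries

We first reduce Problem 1.1 to a deterministic question. A *Boolean protocol* on $T$ has one input bit in place of each sample, deterministic rules with $m$ symbols, and a one-bit output.

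**Definition 2.1 (Margin).** The margin of a Boolean protocol is the least $R$ such that some input with at most $R$ ones has output $1$, or some input with at most $R$ zeros has output $0$. Let $R(T,m)$ be the largest margin of a protocol on $T$.

The margin counts the corrupted votes needed to overturn a unanimous electorate. We call $R(T,m)/n$ the optimal *breakdown point*, and write $R_t=R(T_t,m)$.

**Lemma 2.2 (Margins Determine the Exponent).**

1. *For every tree with $n\ge2$ samples, $\ln(1/\mathcal E(T,m))\le C\,R(T,m)\ln n$, where $C$ depends only on the distributions.*
2. *The limit $\gamma=\gamma(k,m)=\lim_t R_t^{1/t}$ exists, and $\mathcal E(T_t,m)=\exp(-n^{\rho+o(1)})$ with $\rho=\log_k\gamma$.*

The proof is in Appendix A.

**Notation.** Levels are counted upward, with the leaves of $T_t$ at level $0$. We write $[j]=\{1,\dots,j\}$ and

$$\bar\gamma=k-\frac{k-1}{m},\qquad r=(k-1)\bmod m.$$

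Thus $m\bar\gamma=k(m-1)+1$ and $m\lceil\bar\gamma\rceil=m\bar\gamma+r$.

## 3 Hierarchical Voting Algorithms

Let the symbols be $0,\dots,m-1$, and let $S$ be the sum of the symbols a node receives. A counter with divisor $s$ sends $\min\{m-1,\lfloor S/s\rfloor\}$.

**Rescaling.** The baseline takes $s=k(m-1)/m$, which spreads the range of $S$ evenly over the alphabet. A symbol $j<m-1$ then certifies $S<s(j+1)$.

**Integer Division.** If $s$ is an integer, the same symbol certifies $S\le s(j+1)-1$. This extra unit is the difference between the prices $k/m$ and $(k-1)/m$. However, the divisor $\lceil\bar\gamma\rceil$ is usually too large, so the scale drifts and part of the alphabet is wasted.

**The Periodically Recalibrated Counter.** PeRC uses integer division, keeps track of the drift $\phi$, and removes it once every $P$ levels. The drift does not depend on the data and is never transmitted.

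> **Algorithm 1: PeRC with period $P$**
>
> 1. A leaf with bit $x$ sends $(m-1)x$. Set $\phi=0$.
> 2. For each level $i=1,\dots,t$:
>    - If $P$ divides $i$, or $i=t$, *recalibrate*: set $s=k(m-1-\phi)/m$, then $\phi\leftarrow0$.
>    - Otherwise set $s=\lceil\bar\gamma\rceil$, then $\phi\leftarrow(k\phi+r)/s$.
>    - Every node of the level computes $j=\min\{m-1,\lfloor S/s\rfloor\}$.
> 3. The root outputs $1$ if and only if $j\ge(m-1)/2$.

Drift costs about $Pr/m^2$ per level, and recalibration costs about $1/(Pm)$. Balancing the two gives the following guarantee, proved in Appendix B.

**Lemma 3.1 (Margin of PeRC).**

1. *With $P=1$, the margin is at least $\frac12(\bar\gamma-1/m)^t$.*
2. *If $r=0$ and $P=t$, it is at least $\frac12(1-\frac1m)\bar\gamma^t$.*
3. *If $r\ge1$, $m\ge8$ and $P=\lceil\sqrt{m/r}\rceil$, it is at least $\frac12(1-\frac2m)(\bar\gamma-9\sqrt r\,m^{-3/2})^t$.*

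## 4 Provable Limits for Arbitrary Rules

We measure the evidence in a message by an area.

**Definition 4.1 (Staircase).** A staircase is a finite set $A\subset\mathbb R_{\ge0}^2$ that meets both coordinate axes. Its height function and area are

$$f_A(u)=\min\{v':(u',v')\in A,\ u'\le u\},\qquad \ell(A)=\int_0^\infty f_A(u)\,du.$$

We write $B\preceq A$ if $f_B\le f_A$. The Minkowski sum satisfies

$$f_{A+J}(u)=\min_{0\le y\le u}\{f_A(y)+f_J(u-y)\},$$

so it respects $\preceq$.

Each node of a protocol has a staircase with one point per symbol. Receiving messages adds staircases, and sending a message cuts the sum down to $m$ points. The next two lemmas, valid for every integer $m\ge2$, control these operations.

**Lemma 4.2 (Addition).** *If $A,J$ are staircases and $|A|\le m$, then for every integer $b\ge1$,*

$$\ell(A+J)\le(b+m-1)\left(\frac{\ell(A)}m+\frac{\ell(J)}b\right).$$

**Lemma 4.3 (Quantization).** *If $B,J,J'$ are staircases with $|B|\le m$ and $B\preceq J+J'$, then for every $b\in[m-1]$,*

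$$\ell(B)\le(m-1)\left(\frac{\ell(J)}b+\frac{\ell(J')}{m-b}\right).$$

Together with PeRC, these give our main result.

**Theorem 4.4 (The Price of a Level).** *For all $k,m\ge2$,*

$$-\frac{9\sqrt r}{m^{3/2}}\ \le\ \gamma(k,m)-\left(k-\frac{k-1}m\right)\ \le\ \frac{\mathbb 1\{r\ge1\}}{m(m-1)}.$$

*Hence $k-\gamma$ equals $(k-1)/m$ up to relative error $9/\sqrt{(k-1)m}$. For every fixed $k$,*

$$\lim_{m\to\infty}m(1-\rho)=\frac{k-1}{k\ln k}.$$

The bounds are precise enough to allow the alphabet to grow with the depth.

**Theorem 4.5 (Optimal Breakdown Point).** *Fix $k\ge2$. If $m,t\to\infty$ with $t=o(m^{3/2})$, then*

$$\frac{R_t}{n}=\left(\frac12+o(1)\right)\exp\left(-\frac{k-1}{k}\cdot\frac tm\right).$$

**Interpretation.** Suppose a deep hierarchy must tolerate a fixed fraction $\beta\in(0,\frac12)$ of corrupted votes. The smallest sufficient alphabet then has

$$m=(1+o(1))\,\frac{(1-1/k)\,t}{\ln(1/(2\beta))}$$

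symbols.

**Intuition.** Suppose $b$ could be any real number, and put $\lambda=\sqrt{1-1/m}\approx1-\frac1{2m}$. The lemmas would read

$$\sqrt{\ell(A+J)}\le\lambda\sqrt{\ell(A)}+\sqrt{\ell(J)},\qquad \sqrt{\ell(B)}\le\lambda\big(\sqrt{\ell(J)}+\sqrt{\ell(J')}\big).$$

Split $k$ children of unit area into two groups. All but one child in each group pays the first factor $\lambda$, and all children pay the second. The total loss is about $\frac{k-2}{2m}+\frac k{2m}=\frac{k-1}m$. Full proofs are in Appendix C.

## 5 Optimizing the Tree

A designer may also choose the hierarchy. Smaller or unequal groups might lose less at each node, and samples at internal nodes pass through fewer quantizers. The next theorem shows that neither option improves the leading constant.

**Theorem 5.1 (All Trees).** *Fix $k\ge2$ and $\xi\in(0,1)$. For all $m\ge m_0(k,\xi)$, every tree in Problem 1.1 satisfies*

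$$R(T,m)\le(kmn)^{\rho'},\qquad \rho'=1-(1-\xi)\frac{k-1}{km\ln k}.$$

*Consequently, $\mathcal E(T,m)\ge\exp(-O(n^{\rho'}\ln n))$, with a constant independent of $T$.*

By Theorem 4.4, the complete tree is therefore first-order optimal among all trees of fan-in at most $k$. The proof, in Appendix D, shows that $\ell^{1/(2\rho')}$ is subadditive over the children of a node, however unequal they are.

## 6 Conclusion

We determined the leading constant in the cost of finite messages, for every fan-in and over all rules and trees. We also found the optimal breakdown point of deep hierarchies.

We have not determined $\gamma(k,m)$ exactly for every finite pair. The bounds in Theorem 4.4 coincide only when $r=0$. Some correction to $\bar\gamma$ is necessary, since Appendix C.3 shows $\gamma<\bar\gamma$ whenever $\gcd(k,m)>1$. The true size of that correction remains open, as does the optimal constant when all internal nodes must use the same rule.

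## A Details of Section 2

*Proof of Lemma 2.2.*

**Part I: Lower bound on the error.** By conditioning on the randomness of the rules, it suffices to treat a deterministic protocol with error $\varepsilon$. Let $R=R(T,m)\ge1$, and let $\chi$ be one plus the largest pairwise $\chi^2$-divergence.

Draw $X\sim D_0^n$ and $X'\sim D_1^n$ independently. For $S\subseteq[n]$, let $Z^S$ agree with $X'$ on $S$ and with $X$ elsewhere. For fixed $X,X'$, the map

$$\mathbb 1_S\mapsto\mathbb 1\{\mathrm{out}(Z^S)\ne0\}$$

is computed by a Boolean protocol on $T$. Its margin is at most $R$. So some $S$ with $|S|\le R$ has $\mathrm{out}(Z^S)\ne0$ or $\mathrm{out}(Z^{[n]\setminus S})\ne1$.

For a fixed $S$ with $|S|\le R$, the density of $Z^S$ with respect to $D_0^n$ has second moment at most $\chi^R$. By Cauchy–Schwarz,

$$\Pr[\mathrm{out}(Z^S)\ne0]\le\sqrt{\chi^R d\varepsilon}.$$

The other event has the same bound. A union bound gives $1\le2(n+1)^R\sqrt{\chi^R d\varepsilon}$, which proves the first claim.

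**Part II: Existence of the limit.** Composing Boolean protocols gives $R_{t+\tau}\ge R_tR_\tau$. Also $1\le R_t\le k^t$, so $\gamma$ exists by Fekete's lemma. An OR of two ANDs shows that $R_\tau\ge2$ for $\tau\ge2$. Here and below, a node may ignore children or relay a message unchanged.

**Part III: Upper bound on the error.** Fix $\tau\ge2$ and put $M=2^{k^\tau}$. Suppose the inputs of an optimal depth-$\tau$ protocol are independent estimates of one bit, each wrong with probability at most $\delta$. A wrong output requires at least $R_\tau$ wrong inputs. Its probability $\delta'$ is therefore at most $M\delta^{R_\tau}$, and

$$M\delta'\le(M\delta)^{R_\tau}.$$

Starting from $\delta\le1/(eM)$, composing $i$ times gives error at most $\exp(-R_\tau^i)$.

We next reach this starting accuracy for the bit $\mathbb 1\{Y=y\}$ in constant depth, using AND–OR amplification (Valiant, 1984). An OR of two ANDs maps a bias $p$ to $1-(1-p^2)^2$. The iterates tend to $0$ below $p^*=(\sqrt5-1)/2$ and to $1$ above it.

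For $y'\ne y$, choose an event $E$ with $D_y(E)>D_{y'}(E)$. Let a leaf send $1$ with probability

$$p^*+\tfrac14\left(\mathbb 1_E-\tfrac12\big(D_y(E)+D_{y'}(E)\big)\right).$$

Its bias lies above $p^*$ under $y$ and below $p^*$ under $y'$. Amplification distinguishes these two labels with any desired constant accuracy. The AND of these tests over $y'\ne y$, run on disjoint subtrees, estimates $\mathbb 1\{Y=y\}$ under every label.

Finally, take a path of $d$ nodes starting at the root, and compute these $d$ bits in subtrees hanging off it. Pass a label up the path, overwriting it with $y$ whenever the bit for $y$ is $1$. This uses $d\le m$ symbols. For a constant $t_0$,

$$\mathcal E(T_t,m)\le d\exp\left(-R_\tau^{\lfloor(t-t_0)/\tau\rfloor}\right).$$

Let $t\to\infty$, then $\tau\to\infty$, and combine with Part I. ∎

## B Details of Section 3

*Proof of Lemma 3.1.*

**Part I: An invariant.** Let $U$ and $V$ be the numbers of ones and zeros below a node. Let $g$ be $1/(m-1)$ times the product of the divisors used so far. We claim that sending $j$ implies

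$$U\ge gj,\qquad V\ge g(m-1-j-\phi).\tag{1}$$

This holds at the leaves. Suppose it holds for the children of a node, and use primes for the node's own quantities, so that $g'=gs$. Summing (1) gives

$$U\ge gS\ge g'j',\qquad V\ge g\big(k(m-1-\phi)-S\big).$$

If $j'=m-1$, the required bound on $V$ is trivial because $\phi'\ge0$. Otherwise $S<s(j'+1)$, and there are two cases.

- At a recalibration, $k(m-1-\phi)=sm$. Hence $V\ge gs(m-1-j')$.
- At any other level, $S\le s(j'+1)-1$ and $k(m-1-\phi)+1=s(m-\phi')$. Hence $V\ge gs(m-1-j'-\phi')$.

This proves (1), provided the divisors are positive. The bounds on $\phi$ in Part III ensure that they are.

**Part II: Growth per level.** Let $N=g(m-\phi)$. The identities above show that one level multiplies $N$ by

$$k-\frac{k-1+\mathbb 1\{\text{recalibration}\}}{m-\phi}
=\bar\gamma-\frac{(k-1)\phi}{m(m-\phi)}-\frac{\mathbb 1\{\text{recalibration}\}}{m-\phi}.\tag{2}$$

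At the root, $\phi=0$, so (1) shows that the margin is at least $g(m-1)/2$. Since $N=m/(m-1)$ at the leaves, this is half the product of the factors (2).

**Part III: Bounding the drift.** In the first two claims, $\phi$ is always zero, and the bounds follow from (2).

For the third claim, $\lceil\bar\gamma\rceil\ge k(m-1)/m$ gives $\phi'\le\frac m{m-1}(\phi+r/k)$. There are at most $P-1<\sqrt{m/r}\le m-1$ consecutive integer divisions. Using $(\frac m{m-1})^{m-1}\le e$ and $k\ge r+1\ge2\sqrt r$, we obtain

$$k\phi\le e\sqrt{mr},\qquad \phi\le\tfrac e2\sqrt m\le m/2.$$

Put $a=\bar\gamma-2e\sqrt r\,m^{-3/2}$. Then $a\ge2-(1+2e)/m\ge1$. The factor (2) is at least $a$ at an integer division. At a recalibration it is at least $a(1-y)$, where $y=2/(ma)\le1/4$.

There are at most $t/P+1$ recalibrations. Moreover,

$$a(1-y)^{1/P}\ge a-\frac{ay}{P(1-y)}\ge a-\frac8{3mP}\ge\bar\gamma-\frac{9\sqrt r}{m^{3/2}}>0.$$

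The remaining factor $1-y$ is at least $1-2/m$. ∎

## C Details of Section 4: Provable Limits for Arbitrary Rules

**Roadmap.** We prove each area inequality by averaging elementary bounds whose sum telescopes. We then apply the inequalities to one level of a tree, and finally to the whole tree.

For a staircase $A$ with at most $m$ points, list its first coordinates as $0=a_0\le\dots\le a_{m-1}$, repeating entries if needed. Put $w_j=a_j-a_{j-1}$ for $j<m$, and $h_j=f_A(a_{j-1})$ for $j\le m$. Then

$$h_m=0,\qquad \ell(A)=\sum_{j=1}^{m-1}w_jh_j.$$

Write $G(y)=\int_0^y f_J$ and $G'(y)=\int_0^y f_{J'}$.

### C.1 Proof of Lemma 4.2

For $\nu\in\mathbb Z_{\ge0}^m$ and $0\le j<m$, let $\sigma_j(\nu)=\sum_{i\le j}\nu_iw_i$. Fix $\nu$ with coordinate sum $|\nu|=b-1$.

The points $a_j+\sigma_j$, for $j\in[m-1]$, cut $[0,\infty)$ into $m$ intervals. For $j<m$, the $j$-th interval has length $(\nu_j+1)w_j$. On the $j$-th interval, for every $j\le m$, use

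$$f_{A+J}(u)\le h_j+f_J(u-a_{j-1}).$$

The second term integrates to $G(\sigma_j+w_j)-G(\sigma_{j-1})$ for $j<m$, and to $\ell(J)-G(\sigma_{m-1})$ for $j=m$. Hence

$$\ell(A+J)\le\sum_{j=1}^{m-1}(\nu_j+1)w_jh_j+\ell(J)+\sum_{j=1}^{m-1}\big[G(\sigma_j+w_j)-G(\sigma_j)\big].\tag{3}$$

We average (3) over all $\binom{b+m-2}{b-1}$ choices of $\nu$. By symmetry, $\nu_j+1$ has mean $(b+m-1)/m$. This gives the required coefficient of $\ell(A)$.

In the last sum, substitute $\mu=\nu+e_j$ in the positive terms and $\mu=\nu+e_{j+1}$ in the negative terms, where $e_j$ is a unit vector. Since $G(0)=0$, the total over $\nu$ is

$$\sum_{|\mu|=b}\left[\sum_{j<m:\,\mu_j>0}G(\sigma_j(\mu))-\sum_{j\le m:\,\mu_j>0}G(\sigma_{j-1}(\mu))\right].$$

For $j<m$ with $\mu_j=0$, we have $\sigma_j(\mu)=\sigma_{j-1}(\mu)$. The bracket therefore telescopes to

$$\mathbb 1\{\mu_m=0\}\,G(\sigma_{m-1}(\mu))\le\mathbb 1\{\mu_m=0\}\,\ell(J).$$

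There are $\binom{b+m-2}b$ vectors $\mu$ with $\mu_m=0$. So the last sum in (3) has mean at most $\frac{m-1}b\ell(J)$, as required. ∎

### C.2 Proof of Lemma 4.3

Use the notation $a_j,w_j,h_j$ for $B$. Fix $j\in[m-1]$, and partition $[m-1]\setminus\{j\}$ into sets $S,S'$ of sizes $b-1$ and $m-b-1$. Let

$$\sigma=\sum_{i\in S,\ i<j}w_i,\qquad \sigma'=\sum_{i\in S',\ i<j}w_i,$$

so that $\sigma+\sigma'=a_{j-1}$. For $0\le y\le\theta<w_j$,

$$h_j=f_B(a_{j-1}+\theta)\le f_J(\sigma+y)+f_{J'}(\sigma'+\theta-y).$$

Integrate over $y\in[0,\theta]$ and let $\theta\uparrow w_j$. This gives

$$w_jh_j\le\big[G(\sigma+w_j)-G(\sigma)\big]+\big[G'(\sigma'+w_j)-G'(\sigma')\big],$$

which also holds when $w_j=0$.

Now sum over all $j$ and all partitions. The left side totals $\binom{m-2}{b-1}\ell(B)$. Group the first brackets by $W=S\cup\{j\}$. For each $W$, they telescope to $G(\sum_{i\in W}w_i)\le\ell(J)$. Grouping the second brackets by $S'\cup\{j\}$ in the same way yields

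$$\binom{m-2}{b-1}\ell(B)\le\binom{m-1}b\ell(J)+\binom{m-1}{m-b}\ell(J').$$

Dividing by $\binom{m-2}{b-1}$ proves the lemma. ∎

### C.3 Proof of Theorem 4.4

**Part I: The staircase of a node.** Fix a Boolean protocol on any tree, and a node $z$. For each symbol $a$ that $z$ can send, consider the inputs to its subtree that produce $a$. Let $u(a)$ be the least number of ones in such an input, and let $v(a)$ be the least number of zeros. Define

$$A_z=\{(u(a),v(a))\}_a.$$

The two constant inputs show that $A_z$ is a staircase, and $|A_z|\le m$.

Let $L=\{(0,1),(1,0)\}$, which has area $1$. A leaf has $A_z\preceq L$. Suppose the children $z_1,\dots,z_q$ send $a_1,\dots,a_q$ and $z$ then sends $a$. Their inputs are disjoint, so $u(a)\le\sum_i u(a_i)$ and $v(a)\le\sum_i v(a_i)$. Therefore

$$A_z\preceq A_{z_1}+\dots+A_{z_q},\tag{4}$$

with an additional summand $L$ if $z$ holds a bit.

If the protocol has margin $R\ge1$, the root's staircase is $\{(0,v(0)),(u(1),0)\}$, with $u(1),v(0)\ge R$. Hence

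$$R^2\le\ell(A_{\mathrm{root}}).\tag{5}$$

**Part II: One level.** For staircases with at most $m$ points each,

$$\ell(A_1+\dots+A_q)\le\frac{q(m-1)+1}m\sum_{i=1}^q\ell(A_i).\tag{6}$$

This follows by induction, applying Lemma 4.2 with $b=q(m-1)+1$ to pass from $q$ to $q+1$.

Suppose the $k$ children of a node of $T_t$ have area at most $\Lambda$. Split them into groups of sizes $k_1,k_2\ge1$, and put $n_i=k_i(m-1)$. By (4), (6) and Lemma 4.3, the node has area at most $\Gamma\Lambda$, where

$$\Gamma=\frac1m\left(\frac{n_1(n_1+1)}b+\frac{n_2(n_2+1)}{m-b}\right).$$

Write $n_1=b\bar\gamma-\delta$. Since $n_1+n_2+1=m\bar\gamma$, we have $n_2+1=(m-b)\bar\gamma+\delta$. Expanding gives

$$\Gamma=\bar\gamma^2+\frac{\delta(\delta-1)}{b(m-b)},\qquad m\delta=(m-1)(bk-mk_1)+b.$$

**Part III: Choosing the split.** If $c=\gcd(k,m)>1$, take $b=m/c$ and $k_1=k/c$. Then $\delta=b/m$ and $\Gamma=\bar\gamma^2-1/m^2$.

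If $\gcd(k,m)=1$, take $b\in[m-1]$ with $bk\equiv1\pmod m$, and $k_1=(bk-1)/m\in[k-1]$. Then $\delta=1+(b-1)/m$. When $r=0$, we have $b=1$ and $\Gamma=\bar\gamma^2$. In general, $(m-b)k=mk_2-1\ge m-1$, so

$$\Gamma-\bar\gamma^2=\frac{(m+b-1)(b-1)}{m^2b(m-b)}\le\frac{2(m-1)}{m^2(m-b)}\le\frac{2k}{m^2}.$$

Since $\bar\gamma\ge k(m-1)/m$, every case gives

$$\sqrt\Gamma\le\bar\gamma+\frac{\mathbb 1\{r\ge1\}}{m(m-1)}.\tag{7}$$

Induction over levels and (5) yield $R_t\le\Gamma^{t/2}$, which proves the upper bound.

The lower bound follows from Lemma 3.1. Use its second claim when $r=0$, its third when $r\ge1$ and $m\ge8$, and its first otherwise. The relative error bound follows from $r\le k-1$, and the limit follows from $\rho=\log_k\gamma$. ∎

### C.4 Proof of Theorem 4.5

For large $m$, we have $r=k-1\ge1$. Lemma 3.1 gives

$$\frac{R_t}n\ge\frac12\left(1-\frac2m\right)\exp\left(-\frac{(k-1)t}{km}-O(tm^{-3/2})\right),$$

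which is the required lower bound.

For the upper bound, let $\tau=\lfloor\min\{t/2,\sqrt m\}\rfloor$ and $K=k^\tau$, so that $K\to\infty$. By (4), a node at level $\tau$ has area at most that of a sum of $K$ copies of $L$, which is $K(K+1)/2$. A node at level $t-\tau$ therefore has area at most

$$\Lambda=\Gamma^{t-2\tau}K(K+1)/2.$$

Split the $K$ nodes of that level into groups of sizes $K_1=\lfloor K/2\rfloor$ and $K_2=\lceil K/2\rceil$. Let $J,J'$ be the sums of their staircases. By (6), these have areas at most $K_1^2\Lambda$ and $K_2^2\Lambda$. Iterating (4) gives $A_{\mathrm{root}}\preceq J+J'$.

The root's staircase has at most two points. Lemma 4.3 with parameters $2$ and $b=1$, together with (5), gives $R_t^2\le(K^2+1)\Lambda/2$. Hence

$$\frac{R_t}n\le\left(\frac12+o(1)\right)\left(\frac{\sqrt\Gamma}k\right)^{t-2\tau}.$$

By (7), $\sqrt\Gamma/k\le\exp(-\frac{k-1}{km}+O(m^{-2}))$. Both $\tau/m$ and $t/m^2$ tend to zero, which completes the proof. ∎

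## D Details of Section 5: Optimizing the Tree

Let $p=1/\rho'$ and $\lambda=\sqrt{1-1/m}$. In this appendix, asymptotic notation refers to $m\to\infty$ with $k,\xi$ fixed, uniformly in all other quantities. In particular, $p=1+O(1/m)$, and we may assume $1<p\le2$.

### D.1 Building Blocks

Suppose $|A|\le m$, $\ell(A)\le x^2$ and $\ell(J)\le y^2$, with $x,y>0$. Lemma 4.2 with $b=1$ gives

$$\ell(A+J)\le x^2+my^2.\tag{8}$$

For general $b$, its bound equals $(\lambda x+y)^2+x^2(b-b^*)^2/(mb)$, where $b^*=m\lambda y/x$. If $y\ge x/m$, then $b^*>1/2$, and a nearest integer satisfies $b\ge\max\{1,2b^*/3\}$. Thus

$$\ell(A+J)\le(\lambda x+y)^2+\min\left\{\frac{x^2}{4m},\frac{x^3}{m^2y}\right\}.$$

Taking square roots, for $y\ge x/m$,

$$\sqrt{\ell(A+J)}\le\min\left\{\Big(1-\frac3{8m}\Big)x+y,\ \ \lambda x+y+\frac{x^2}{m^2y}\right\}.\tag{9}$$

Using (8) when $y<x/m$, we obtain in all cases

$$\sqrt{\ell(A+J)}\le x+y.\tag{10}$$

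Similarly, if $\ell(J)\le y^2$ and $\ell(J')\le y'^2$, Lemma 4.3 can be written as

$$\ell(B)\le\lambda^2(y+y')^2\left(1+\frac{(b-b^*)^2}{b(m-b)}\right),\qquad b^*=\frac{my}{y+y'}.\tag{11}$$

**Lemma D.1.** *The following holds for all sufficiently large $m$. Let $q\le k$ and $x_1\ge\dots\ge x_q>0$. Let $A_1,\dots,A_q$ be staircases with $\ell(A_i)\le x_i^2$, and with $|A_i|\le m$ for $i<q$. If $|B|\le m$ and $B\preceq\sum_iA_i$, then $\sqrt{\ell(B)}\le\|x\|_p$.*

*Proof.* The case $q=1$ is immediate. Otherwise, rescale so that $\sum_ix_i=1$. Let $j$ be the number of indices with $x_i\ge m^{-1/2}$. For large $m$, we have $j\ge1$.

The remaining indices have total mass $O(m^{-1/2})$. So the entropy $H=\sum_ix_i\ln(1/x_i)$ is at most $\ln j+o(1)$. Jensen's inequality gives $\|x\|_p\ge e^{-(1-\rho')H}$. Since $(1-1/s)/\ln s$ decreases for $s>1$, we have $\frac{k-1}{k\ln k}\ln j\le1-1/j$. Therefore

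$$\|x\|_p\ge1-\frac{(1-\xi)(1-1/j)+o(1)}m.\tag{12}$$

**Part I: $j\ge2$.** Set $J=A_1+\dots+A_{j-1}$ and $J'=A_j+\dots+A_q$. Starting from $A_q$ and applying (10) gives

$$\sqrt{\ell(J')}\le y':=x_j+\dots+x_q.$$

Starting from $A_{j-1}$ and applying the second bound in (9) gives

$$\sqrt{\ell(J)}\le y:=x_{j-1}+\lambda\sum_{i\le j-2}x_i+km^{-3/2}.$$

Here every intermediate bound is at least $m^{-1/2}$. So (9) applies at each step and adds an error of at most $m^{-3/2}$.

Both $y$ and $y'$ are at least $m^{-1/2}$, and $y+y'\le2$. A nearest integer $b$ to $b^*$ in (11) therefore lies in $[m-1]$ and has $b(m-b)=\Omega(m^{3/2})$. Also,

$$\sum_{i\le j-2}x_i\ge\frac{j-2}j-O(m^{-1/2}).$$

It follows that

$$\sqrt{\ell(B)}\le1-\frac1{2m}-\frac{j-2}{2jm}+O(m^{-3/2})=1-\frac{1-1/j}m+O(m^{-3/2}).$$

For large $m$, this is below the right side of (12), because $\xi(1-1/j)\ge\xi/2$.

**Part II: $j=1$.** Put $y=1-x_1=o(1)$. By (10), $\ell(A_2+\dots+A_q)\le y^2$.

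If $y\ge x_1/m$, the first bound in (9) gives $\sqrt{\ell(B)}\le1-(3/8-o(1))/m$. This suffices by (12).

Otherwise let $\eta=y/x_1<1/m$. By (8),

$$\ell(B)\le x_1^2(1+m\eta^2)\le x_1^2(1+m^{p-1}\eta^p).$$

On the other hand, convexity gives $\sum_{i\ge2}x_i^p\ge k^{1-p}y^p$. Bernoulli's inequality then yields

$$\|x\|_p^2\ge x_1^2\left(1+\frac2p\,k^{1-p}\eta^p\right).$$

It remains to check that $p(km)^{p-1}\le2$. This holds for large $m$, since the left side tends to $1$. ∎

### D.2 Proof of Theorem 5.1

Let $n_z$ be the number of samples in the subtree of $z$. We show by induction that

$$\ell(A_z)^{p/2}\le km\,n_z.$$

This holds at a leaf, whose area is at most $1$. For an internal node, order the children so that $n_{z_1}\ge\dots\ge n_{z_q}$.

If $z$ holds no sample, apply (4) and Lemma D.1 with $x_i=(km\,n_{z_i})^{1/p}$.

If $z$ holds a sample, replace the last staircase by $A_{z_q}+L$. By (8), this increases its area bound by at most $m$. Lemma D.1 places no restriction on the size of the last staircase, so it applies with $x_i^2=(km\,n_{z_i})^{2/p}+m$. Since $p\le2$,

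$$\ell(A_z)^{p/2}\le\sum_{i=1}^q(km\,n_{z_i}+m)\le km\,n_z.$$

At the root, (5) gives $R(T,m)\le(kmn)^{\rho'}$. The bound on the error follows from Lemma 2.2. ∎
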